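# A SHORT PROOF THAT STARK'S POST-ELECTION AUDIT IS CONSERVATIVE

Claude

*Autonomous unpublished manuscript*

An audit that stops before all the ballots have been counted by hand might certify the wrong winner. Stark (2008a) limits the chance of that mistake with a sequential test based on the largest weighted error in a random sample of precincts. This paper gives a shorter proof of his guarantee. Every sample that would confirm a wrong outcome lies inside one fixed set of precincts, and a single inequality shows that the set is small. No optimization over allocations of error is needed. The proof covers any number of winners, pooled candidates, arbitrary error bounds and monotone weights, simple and stratified samples, and escalation through any schedule of sample sizes fixed in advance. It gives the same $P$-values as the original. Fixing the schedule is necessary: an example shows that a data-dependent escalation rule suggested in the original paper can exceed the nominal risk.

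**1. Introduction.** Hand counts of a few precincts usually disagree a little with the machine counts. Officials must then decide whether to certify the result or to keep counting. A rule for that decision is *conservative* at level $\alpha$ (now usually called *risk-limiting*) if, whenever the apparent outcome is wrong, the chance of confirming it is at most $\alpha$. The public is asked to rely on that guarantee, so the reason it holds should be easy to check.

Stark (2008a) gave such a rule. His argument passes from the outcome to the net overstatement of the margin, and from there to a sum of precinct errors. It then finds the allocation of error that is hardest to detect and computes the tail probability of the test statistic for that allocation. Further arguments handle stratification.

Later work made the audit more efficient. Stark (2008b) sharpened the measure of error and kept the test. Stark (2009a) conditioned each stage on the earlier ones. Higgins, Rivest and Stark (2011) obtained smaller $P$-values for stratified samples by solving a knapsack problem. Other methods rest on general probability inequalities and on martingales [Stark (2009b, 2020, 2023)]. They justify different stopping rules. I know of no proof for the original rule that is shorter than the one below.

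The idea is to hold the actual errors fixed and ask which samples would fool the audit. Because the test statistic is a maximum, those samples all lie in one set $G$, and the audit's own formula bounds the size of $G$. What remains is the chance that a random sample falls inside a given set.

Several ingredients are borrowed. The audit, the count $q$ and the use of the arithmetic mean–geometric mean inequality for stratified samples come from Stark (2008a). Comparing one winner with one loser comes from Stark (2008b). Considering the largest value of a statistic at which a test rejects is a standard way to show that a $P$-value is valid [compare Casella and Berger (2002), Section 8.3]. The contribution here is to apply that device directly to the set of precincts, which removes the optimization. No result from these sources is assumed.

**2. Assumptions and notation.** Table 1 lists the symbols. The hand count defines the actual vote. Reported and actual votes are fixed nonnegative numbers; only the sample is random. The apparent outcome is *wrong* if some apparent loser has at least as many actual votes as some apparent winner, so a tie counts as wrong.

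TABLE 1
*Notation*

| Symbol | Meaning |
|---|---|
| $\mathcal N=\{1,\dots,N\}$ | the precincts; county $c$ has $N_c$ of them |
| $\mathcal K_w$ | the apparent winners |
| $\mathcal K_\ell$ | the apparent losers, after any pooling |
| $v_{kp},\ a_{kp}$ | reported and actual votes for $k$ in precinct $p$ |
| $V_k,\ A_k$ | their totals over all precincts |
| $M$ | the apparent margin |
| $e_p,\ E=\sum_p e_p$ | potential overstatement of the margin, and its total |
| $u_p,\ U=\sum_p u_p$ | a known finite upper bound on $e_p$, and its total |
| $w_p$ | a nondecreasing weight function from $\mathbb R$ to $\mathbb R$ |
| $w_p^{-1}(t)$ | $\sup\{z:w_p(z)\le t\}$, with $\sup\varnothing=-\infty$ |

Apparent losers may be pooled into groups whose votes are added together. Undervotes and invalid ballots may join a group or form their own. The margin $M$ is the least value of $V_i-V_j$, over $i\in\mathcal K_w$ and groups $j\in\mathcal K_\ell$ that contain a real candidate. Stark's pooling rule leaves this equal to the ordinary margin. With $z_+=\max(z,0)$, the potential overstatement in precinct $p$ is

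$$
e_p=\sum_{k\in\mathcal K_w}(v_{kp}-a_{kp})_+ +\sum_{k\in\mathcal K_\ell}(a_{kp}-v_{kp})_+ .
$$

Any bounds $u_p\ge e_p$ may be used.[^1] The pooling, bounds and weights are chosen before sampling.

[^1]: If $\sum_k a_{kp}\le r_p$, then $u_p=\sum_{k\in\mathcal K_w}v_{kp}+(r_p-\min_{k\in\mathcal K_\ell}v_{kp})_+$ will do. The first sum in $e_p$ is at most $\sum_{k\in\mathcal K_w}v_{kp}$. The second is zero unless some $j\in\mathcal K_\ell$ has $a_{jp}>v_{jp}$, and then it is at most $r_p-v_{jp}$. This is Stark's bound $e^+$ whenever $r_p$ also bounds the reported vote.

**3. Testing with one sample.**

3.1. *Wrong outcomes require large errors.* If the outcome is wrong, then $A_j\ge A_i$ for some apparent winner $i$ and some group $j$ containing a real candidate, because a group has at least as many votes as any of its members. Hence

$$
M\le V_i-V_j\le (V_i-A_i)+(A_j-V_j)\le E. \tag{1}
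$$

It is therefore enough to test the hypothesis $E\ge M$.

3.2. *The test statistic.* For a nonempty sample $J\subset\mathcal N$, the statistic is

$$
T(J)=\max_{p\in J}w_p(e_p).
$$

Put $d_p(t)=(u_p-w_p^{-1}(t))_+$. A precinct whose weighted error is at most $t$ must fall short of its error bound by at least $d_p(t)$. If $E\ge M$, the shortfalls can total at most $U-M$. Define

$$
q(t)=\max\Big\{|G|:\ G\subset\mathcal N,\ \sum_{p\in G}d_p(t)\le U-M\Big\}, \tag{2}
$$

with $q(t)=0$ if no set qualifies. To compute $q(t)$, add up the $d_p(t)$ from smallest to largest. Since $u_p-d_p(t)=\min(u_p,w_p^{-1}(t))$, this is the integer $q$ in equation (17) of Stark (2008a).

3.3. *$P$-values.* Call a nondecreasing function $H$ on $\{0,\dots,N\}$ a *containment bound* for the random sample $J$ if

$$
\mathbb P\{J\subset G\}\le H(|G|)\qquad\text{for every fixed }G\subset\mathcal N.
$$

CLAIM 1. *Suppose $e_p\le u_p$ for all $p$ and $E\ge M$. If $H$ is a containment bound for $J$, then $P=H(q(T(J)))$ satisfies $\mathbb P\{P\le a\}\le a$ for every $a\ge0$.*

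This is proved in Appendix A.1. The proof uses nothing else about the real numbers $e_p$, $u_p$ and $M$.

For a simple random sample of size $n$, counting subsets gives the containment bound

$$
H_\star(g)=\binom gn\Big/\binom Nn .
$$

For $n$ draws with replacement the bound is $H_\diamond(g)=(g/N)^n$. In both cases it holds with equality. The second bound also serves for stratified samples.

CLAIM 2. *Let $n\ge1$. If independent simple random samples of sizes $n_c\ge nN_c/N$ are drawn from the counties, $H_\diamond$ is a containment bound for their union.*

This is proved in Appendix A.2. The values $H_\star(q(t))$ and $H_\diamond(q(t))$ are Stark's $\pi_\star(t)$ and $\pi_\diamond(t)$.

**4. The full audit.** Fix levels $\alpha_s\ge0$ with $\sum_s\alpha_s\le\alpha<1$. Fix sample sizes $1\le n_1<n_2<\cdots$, ending with $N$.[^2] At each stage the sample is enlarged by drawing at random from the precincts not yet audited. If every precinct has been counted, the hand count decides the contest. The audit has three versions.

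(a) *Simple random sampling.* The sample $J_s$ at stage $s$ has $n_s$ precincts. Confirm the outcome if $P_s=H_\star(q(T(J_s)))\le\alpha_s$, using $n=n_s$. Otherwise go to the next stage.

(b) *Stratified sampling.* Proceed as in (a), with $H_\diamond$ in place of $H_\star$. By stage $s$, county $c$ has drawn $\lceil n_sN_c/N\rceil$ precincts, or any larger number fixed in advance, independently of the other counties.

(c) *Separate county audits.* Fix shares $M_c$ with $\sum_cM_c\le M$; Stark makes them proportional to the counties' voting opportunities. Each county runs (a) on its own precincts, with its own schedule and with $M_c$ in place of $M$. The county *passes* if its stopping rule is met, or if a full count shows that its total overstatement $E_c$ is less than $M_c$. Confirm the outcome if every county passes. Otherwise count the whole contest by hand.

[^2]: Stark also allows $n_1=0$. An empty sample has $P$-value 1, so that stage can be omitted.

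THEOREM. *Each version ends either by confirming the apparent outcome or with a full hand count. If the apparent outcome is wrong, the chance that it is confirmed is at most $\alpha$.*

*For a sample of fixed size, the $P$-value in (a) or (b), or the largest of the county $P$-values in (c), is conservative: if the outcome is wrong, the chance that this value is at most $a$ is at most $a$.*

The theorem is proved in Appendix A.3.

**5. Example: sample sizes chosen from the data.** Section 3 of Stark (2008a) selects the sequence $(n_s)$ before any precinct is drawn, as the theorem does. But his footnote 13 and Section 4.1 also let the next size depend on the errors found so far. One suggested rule is to take the smallest sample that would confirm the outcome if the statistic stayed at its current value. Under that rule the guarantee is false. This section is not needed for the proof of the theorem.

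There are two candidates and $N$ precincts, with $N$ large. Precincts $1,\dots,9$ have one ballot each, reported for the apparent winner. In precincts $1,\dots,5$ that ballot was really cast for the other candidate. Every remaining precinct has two ballots, one for each candidate, correctly reported. Thus $M=9$, and the apparent winner really lost by one vote.

Taking $r_p$ to be the number of ballots gives the bound $u_p=2$ in every precinct. Also, $e_p=2$ for $p\le5$ and $e_p=0$ otherwise. Use the weights $w_p(z)=3^pz$, which are artificial but permitted. Take $\alpha=0.01$ and Stark's suggested levels $\alpha_s=\alpha/2^s$.

Let $i$ be the largest index of a miscounted precinct in the sample, with $i=0$ if there is none. If $i=0$, then $T=0$ and every $d_p(T)=2$. If $i\ge1$, then $T=2\cdot3^i$ and $d_p(T)=(2-2\cdot3^{i-p})_+$. In either case, for $k\ge i$, the sum of the $k$ smallest $d_p(T)$ lies in $(2(k-i)-1,\ 2(k-i)]$. Since $U-M=2N-9$, it follows that $q(T)=N-5+i$. The $P$-value for a sample of size $n$ is therefore $h(n,5-i)$, where

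$$
h(n,j)=\binom{N-j}{n}\Big/\binom Nn
$$

is the chance of missing $j$ given precincts.

Let $n_1$ be the least $n$ with $h(n,5)\le0.005$. For $1\le i\le4$, the suggested second-stage size $m_i$ is the least $n$ with $h(n,5-i)\le0.0025$. For fixed $j$, $h(n,j)-(1-n/N)^j\to0$ uniformly in $n$ as $N\to\infty$. Hence

$$
h(n_1,5)\to0.005,\qquad h(m_i,5-i)\to0.0025,\qquad n_1/N\to1-0.005^{1/5}>0.65 .
$$

For large $N$ we also have $h(n_1,5-i)>0.005$ and $n_1<m_i<N$.

Think of the precincts as drawn in a uniformly random order. The audit confirms at stage 1 if the first $n_1$ draws miss precincts $1,\dots,5$. It confirms at stage 2 if, for some $1\le i\le4$, the first $n_1$ draws include precinct $i$ and the first $m_i$ draws miss precincts $i+1,\dots,5$. These five events are disjoint, so the risk is at least

$$
h(n_1,5)+\sum_{i=1}^4h(m_i,5-i)\,\frac{n_1}{N-5+i}.
$$

The limit exceeds $0.005+4(0.0025)(0.65)=0.0115$. For large $N$, the risk is greater than $\alpha$.

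**6. Discussion.**

6.1. *What has been removed.* The original proof is elementary, so the saving is in the number of steps. Inequality (1) replaces two chains of inequalities and the intermediate notion of net overstatement. Claim 1 bounds the risk directly for the actual errors. It needs no least favorable allocation, no distribution for the statistic and no separate argument that a maximized tail probability is a valid $P$-value. It also applies to all the sampling designs at once. The county audits need only the pigeonhole principle, where the original uses Hölder's inequality. Claim 2 is essentially Stark's argument.

6.2. *Exact tail probabilities.* Stark also shows that his formulas are the exact worst-case tail probabilities. The theorem does not use this, but it follows from the same inequality.

CLAIM 3. *Suppose $U\ge M$ and each $w_p$ is left-continuous.[^3] Let $J$ be a simple random sample or a sample with replacement, and let $H$ be $H_\star$ or $H_\diamond$, respectively. Over all $x\in\mathbb R^N$ with $x\le u$ and $\sum_px_p\ge M$, the maximum of $\mathbb P\{\max_{p\in J}w_p(x_p)\le t\}$ is $H(q(t))$.*

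This is proved in Appendix A.4.

[^3]: Both conditions are implicit in the original. The first makes the null hypothesis nonempty. The second ensures that $w_p(w_p^{-1}(t))\le t$ when $w_p^{-1}(t)$ is finite.

6.3. *Adaptive escalation.* I have not seen the failure in Section 5 recorded, although the difference between fixed and adaptive schedules is familiar for ballot-polling audits [Broadrick, Vora and Zagórski (2022)].

Conditioning, as in Stark (2009a), restores the guarantee at the price of changing the test. At stage $s$, treat the unaudited precincts as the population, subtract the overstatement already found from $M$, and compute $P_s$ from the new draws alone. If $E\ge M$, the reduced population satisfies the hypotheses of Claim 1. Given the past, the chance of confirming at stage $s$ is then at most $\alpha_s$, however the past was used to choose the size of the new sample. The total risk is at most $\sum_s\alpha_s\le\alpha$.

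**7. Conclusions.** If the outcome is wrong, at most $q(t)$ precincts can have weighted error $t$ or less. To confirm that outcome at a given stage, the audit must draw its whole sample from one fixed set of such precincts, and the stopping rule makes that unlikely. Adding over a fixed schedule of stages gives Stark's guarantee.

## APPENDIX

**A.1. Proof of Claim 1.** Among the $N$ numbers $w_p(e_p)$, let $t$ be the largest for which $H(q(t))\le a$. If there is none, $P\le a$ is impossible. Let $G=\{p:w_p(e_p)\le t\}$, a set that does not depend on the sample. Since $T(J)$ is one of those $N$ numbers, $P\le a$ implies $T(J)\le t$, that is, $J\subset G$.

For $p\in G$ we have $e_p\le w_p^{-1}(t)$. Every $u_p-e_p$ is nonnegative, so

$$
\sum_{p\in G}d_p(t)\le\sum_{p\in G}(u_p-e_p)\le U-E\le U-M. \tag{3}
$$

By (2), $|G|\le q(t)$. Therefore

$$
\mathbb P\{P\le a\}\le\mathbb P\{J\subset G\}\le H(|G|)\le H(q(t))\le a. \qquad\square
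$$

**A.2. Proof of Claim 2.** Let $y_c$ be the fraction of the precincts of county $c$ that lie in $G$. Given that the earlier draws from county $c$ fell in $G$, the next does so with chance at most $y_c$. Hence

$$
\mathbb P\{J\subset G\}\le\prod_c y_c^{\,n_c}\le\Big(\prod_c y_c^{\,N_c/N}\Big)^{n}\le\Big(\sum_c\frac{N_c}{N}\,y_c\Big)^{n}=\Big(\frac{|G|}{N}\Big)^n .
$$

The steps use independence, then $y_c\le1$ and $n_c\ge nN_c/N$, then the arithmetic mean–geometric mean inequality. $\square$

**A.3. Proof of the theorem.** The sample sizes increase to a full count, so the audit ends. Suppose the outcome is wrong. By (1), $E\ge M$.

In (a) and (b), draw the samples for all stages in advance, whether or not the audit reaches them. Each $J_s$ is a simple or stratified random sample of fixed size. Claims 1 and 2 give $\mathbb P\{P_s\le a\}\le a$. The chance of confirming is thus at most $\sum_s\mathbb P\{P_s\le\alpha_s\}\le\alpha$.

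In (c), $\sum_cE_c\ge M\ge\sum_cM_c$, so some county, not depending on the sample, has $E_c\ge M_c$. That county can pass only by meeting its stopping rule. By the argument for (a), this has chance at most $\alpha$. For a fixed sample, that county's $P$-value is conservative, and the largest county $P$-value is no smaller. $\square$

**A.4. Proof of Claim 3.** For an admissible $x$, the probability equals $H(|G|)$, where $G=\{p:w_p(x_p)\le t\}$. Inequality (3), with $x$ in place of $e$, gives $|G|\le q(t)$.

Conversely, take a set $G'$ attaining the maximum in (2); one exists because $U\ge M$. Put $x_p=u_p-d_p(t)$ on $G'$ and $x_p=u_p$ elsewhere. Then $x\le u$ and $\sum_px_p\ge M$. On $G'$ we have $x_p\le w_p^{-1}(t)$, so left-continuity gives $w_p(x_p)\le t$. For this $x$ the probability is at least $H(|G'|)=H(q(t))$. $\square$
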